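# SHARP GREEDY RATES FOR LOW-FREQUENCY COVERAGE BY A RELU LAYER

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ryan proved that $t$ greedily chosen ReLU neurons cover the $K$ lowest Laplacian eigenvectors of a sample graph with coverage gap $s_t^2\le\max\{4\varepsilon^2,\,4K^2\kappa^2/(\alpha t)\}$. Here $\kappa$ is a variation norm, $\varepsilon$ a representation error and $\alpha$ the accuracy of the greedy step. We determine the optimal rate. For the same algorithm, we first reduce $K^2$ to order $K$ and $2\varepsilon$ to $\varepsilon$. We then weight the greedy step by a log-determinant barrier and prove $s_t^2\le\varepsilon^2+160\,\Gamma/(\alpha t)$ for $\varepsilon\le1/2$, where $\Gamma\le K\kappa^2$ is the cost of representing the eigenspace as a whole. In the worst case, no choice of $t\ge K$ neurons improves the excess over $\varepsilon^2$ by more than a constant factor, whereas the unweighted algorithm can leave an excess of order $t^{-1/2}$. For bounded neurons with $m$ inputs, the weighted rule attains the rate $t^{-1-3/m}$ on every sample, and this exponent is optimal. On grid graphs it therefore needs only $O(K)$ neurons for any fixed accuracy. The underlying theorem holds for arbitrary dictionaries and extends the polynomial entropy rates of orthogonal greedy approximation from one vector to a subspace, in the operator norm.

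## 1. Setting and notation

We work in the framework of [1]. A weighted graph is given on $n$ samples, and the orthonormal columns of $U_K=[u_1,\dots,u_K]$ are eigenvectors for the $K$ smallest eigenvalues of its Laplacian. Put $P_K=U_KU_K^\top$.

**Neurons.** Fix a layer $\ell$ with $m$ inputs, and let $\Phi=[H_{\ell-1},\mathbf 1]\in\mathbb R^{n\times(m+1)}$ hold the features of the preceding layer and the bias. For $\ell=1$, the rows of $H_0$ are the samples. A *neuron* is a vector $\sigma(\Phi\theta)$, where $\sigma$ takes positive parts entrywise. Let $\mathcal A_\Phi$ be the set of neurons of norm one. The neurons form a finite union of polyhedral cones, so $\mathcal A_\Phi$ is compact. The variation norm

$$\|v\|_{\mathcal A}=\inf\Big\{\sum_j|a_j|:\ v=\sum_ja_jh_j,\ h_j\in\mathcal A_\Phi\Big\}$$

is therefore attained when it is finite. As in [1], $U_K$ is *$(\kappa,\varepsilon)$-representable* if, for each unit $x\in\mathbb R^K$, we have $U_Kx=v+e$ with $\|v\|_{\mathcal A}\le\kappa$ and $\|e\|\le\varepsilon$. Throughout, $0\le\varepsilon<1$ and $0<\alpha\le1$.

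**Coverage.** For a feature matrix $H$, let $\Pi_H$ project orthogonally onto $\operatorname{col}(H)$, and set

$$M_H=(I-\Pi_H)U_K,\qquad A_H=M_H^\top M_H,\qquad s_K(H)=\|M_H\|_2,\qquad\delta(H)=\operatorname{tr}A_H.$$

These last two quantities are the *coverage gap* and the *deficit*. The least-squares readout $g=\Pi_Hf$ of a target $f$ satisfies $\|g-f\|\le s_K(H)\|P_Kf\|+\|(I-P_K)f\|$ [1, Corollary 3.1]. Every upper bound on the gap below is thus also a bound on the readout error.

**Greedy rules.** A rule starts from arbitrary features $H^{(0)}$ and appends one neuron per step. We write $M_t,A_t,s_t,\delta_t$ for the above quantities at $H^{(t)}$. If a rule stops, $H^{(t)}$ is kept constant afterwards. The *plain rule* appends a neuron whose gain

$$G_H(h)=\frac{\|M_H^\top h\|^2}{\|(I-\Pi_H)h\|^2}$$

is at least $\alpha$ times the supremum over neurons $h\notin\operatorname{col}(H)$. It stops if there are no such neurons. For $(\kappa,\varepsilon)$-representable $U_K$, Theorem 5.10 of [1] gives

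$$s_t^2\le\max\Big\{4\varepsilon^2,\ \frac{4K^2\kappa^2}{\alpha t}\Big\}.\tag{1}$$

This is the bound we improve. It is vacuous for $\varepsilon\ge1/2$.

**Definition 1.1 (Joint representability).** A *dictionary* $\mathcal D$ is a nonempty compact set of neurons. Put $\mathcal C(\mathcal D)=\operatorname{conv}\{hh^\top:h\in\mathcal D\}$. For $\Gamma>0$, we call $U_K$ *jointly $(\Gamma,\varepsilon)$-representable* by $\mathcal D$ if there is a single $\Sigma\in\Gamma\,\mathcal C(\mathcal D)$ such that, for each unit $x\in\mathbb R^K$,

$$U_Kx=v+e,\qquad vv^\top\preceq\Sigma,\qquad\|e\|\le\varepsilon.$$

By Cauchy–Schwarz, this holds if one probability measure $\mu$ on $\mathcal D$ represents every such $v$ as $\int a(h)h\,d\mu(h)$ with $\int a^2d\mu\le\Gamma$. In that case one takes $\Sigma=\Gamma\int hh^\top d\mu$.

**Definition 1.2 (Volume numbers).** For $k\ge1$, let

$$\nu_k(\mathcal D)=\max_{h_1,\dots,h_k\in\mathcal D}\big(\det[\langle h_i,h_j\rangle]_{i,j\le k}\big)^{1/k}.$$

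Hadamard's inequality gives $\nu_k(\mathcal A_\Phi)\le1$.

## 2. Preliminaries

**Lemma 2.1 (Appending a neuron).** *If $h\notin\operatorname{col}(H)$, then $A_{[H,h]}=A_H-bb^\top$ with $b=M_H^\top h/\|(I-\Pi_H)h\|$. In particular, the gap does not increase and the deficit drops by $G_H(h)$.*

*Proof.* The projector increases by $qq^\top$, where $q$ is the unit vector along $(I-\Pi_H)h$, and $U_K^\top q=b$. □

**Lemma 2.2 (Correlation with a residual direction).** *Let $x$ be a unit eigenvector of $A_H$ with eigenvalue $a$, and let $U_Kx=v+e$ with $\|e\|\le\varepsilon$. Then*

$$\langle M_Hx,v\rangle\ge a-\varepsilon\sqrt a\ge\tfrac12(a-\varepsilon^2).$$

*Proof.* We have $\langle M_Hx,U_Kx\rangle=\|M_Hx\|^2=a$ and $\langle M_Hx,e\rangle\le\varepsilon\sqrt a\le(a+\varepsilon^2)/2$. □

**Lemma 2.3 (Size of $\Gamma$).** *Take $\mathcal D=\mathcal A_\Phi$.*

*(a) If $\|U_K-VC\|_2\le\varepsilon$ and the columns $v_j$ of $V$ have finite variation norm, then $U_K$ is jointly $(\Gamma,\varepsilon)$-representable with $\Gamma=\|C\|_2^2\sum_j\|v_j\|_{\mathcal A}^2$.*

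*(b) If $U_K$ is $(\kappa,\varepsilon)$-representable, then it is jointly $(K\kappa^2,\varepsilon)$-representable.*

*(c) Joint $(\Gamma,\varepsilon)$-representability implies $\Gamma\ge K(1-\varepsilon)^2$.*

*Proof.* Write $\mathcal C=\mathcal C(\mathcal A_\Phi)$.

(a) If $v=\sum_ia_ih_i$ attains the variation norm, Cauchy–Schwarz gives $vv^\top\preceq\|v\|_{\mathcal A}\sum_i|a_i|h_ih_i^\top\in\|v\|_{\mathcal A}^2\,\mathcal C$. Summing over the columns of $V$,

$$VV^\top\preceq\Sigma_0\quad\text{for some }\Sigma_0\in\Big(\sum_j\|v_j\|_{\mathcal A}^2\Big)\mathcal C.\tag{2}$$

Take $\Sigma=\|C\|_2^2\Sigma_0$ and $v=VCx$.

(b) Let $\mathcal V$ consist of all $V\in\mathbb R^{n\times K}$ with $VV^\top\preceq\Sigma$ for some $\Sigma\in K\kappa^2\mathcal C$. This set is compact and convex. For $W\succeq0$ of trace one, consider

$$\operatorname{tr}\big(W(U_K-V)^\top(U_K-V)\big),$$

which is convex in $V$ and linear in $W$. Given $W$, take an orthonormal eigenbasis $x_1,\dots,x_K$ and write $U_Kx_k=v_k+e_k$ as in the hypothesis. By (2), $V=\sum_kv_kx_k^\top$ belongs to $\mathcal V$, and it makes the trace at most $\varepsilon^2$. The minimax theorem supplies one $V\in\mathcal V$ that does so for every $W$. This means $\|U_K-V\|_2\le\varepsilon$, and we take $v=Vx$.

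(c) For a unit vector $u=v+e$ in $\operatorname{span}(U_K)$ we have $\langle u,v\rangle\ge1-\varepsilon$. Hence, for any dictionary,

$$u^\top\Sigma u\ge(1-\varepsilon)^2.\tag{3}$$

Sum over $u_1,\dots,u_K$ and use $\operatorname{tr}\Sigma=\Gamma$, which holds for $\mathcal A_\Phi$. □

## 3. Greedy coverage rates

### 3.1. How fast is the plain rule?

The deficit can be $K$ times the squared gap. Following both quantities through the iteration saves this factor.

**Theorem 3.1 (Rate of the plain rule).** *If $U_K$ is $(\kappa,\varepsilon)$-representable, then for every $t\ge1$ the plain rule satisfies*

$$s_t\le\varepsilon+\kappa\sqrt{\frac{2K-1}{\alpha t}}.$$

*Proof.* Assume $s=s_t>\varepsilon$, and put $\tau=1-\varepsilon/s$. For $j<t$ we have $s_j\ge s$. Apply Lemma 2.2 to a top eigenvector $x$ of $A_j$. It yields $h\in\mathcal A_\Phi$ with

$$|\langle M_jx,h\rangle|\ge s_j(s_j-\varepsilon)/\kappa\ge\tau s_j^2/\kappa.$$

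By Lemma 2.1, $\delta_j-\delta_{j+1}\ge\alpha\tau^2s_j^4/\kappa^2$. Now $s_j^2\ge\max\{s^2,\delta/K\}$ for every $\delta\le\delta_j$, and $\delta_t\ge s^2$. Therefore

$$\frac{\alpha\tau^2t}{\kappa^2}\le\sum_{j<t}\frac{\delta_j-\delta_{j+1}}{s_j^4}\le\int_{s^2}^\infty\frac{d\delta}{\max\{s^2,\delta/K\}^2}=\frac{2K-1}{s^2}.$$

Since $\tau s=s-\varepsilon$, the claim follows. □

*Remark 3.2.* Theorem 3.1 implies (1), because $2K-1\le K^2$. Its one-step estimate is [1, Lemma 5.9], and the improvement lies in the summation. The plain rule is the greedy method for generalized column subset selection [2], analyzed in the Frobenius norm in [3]. Related algorithms for several targets appear in [4, 5].

### 3.2. How fast is a weighted rule?

The plain rule rewards progress in all residual directions equally, including those already below the level $\varepsilon$. We now weight each direction by the inverse distance from its eigenvalue to a barrier above the spectrum of $A_H$. Logarithms are natural.

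**Definition 3.3 (Barrier rule).** The rule takes $\varepsilon$ and a dictionary $\mathcal D$ as inputs. At the current features $H$, put $\Delta_H=s_K(H)^2-\varepsilon^2$, and stop if $\Delta_H\le0$. Otherwise let $z_H$ maximize

$$\Psi_H(z)=\Big(\log\frac8z\Big)^2+\frac1K\log\det\frac{(\varepsilon^2+z)I-A_H}{3},\qquad\Delta_H<z\le2.$$

A maximizer exists, since $\Psi_H(z)\to-\infty$ as $z\downarrow\Delta_H$. Set

$$R_H=\big((\varepsilon^2+z_H)I-A_H\big)^{-1},\qquad Q_H(h)=h^\top M_HR_HM_H^\top h,$$

and append any $h\in\mathcal D$ with $Q_H(h)\ge\alpha\max_{\mathcal D}Q_H$.

The rule does not use $\Gamma$, $\Sigma$ or the final width $t$.

**Lemma 3.4 (The barrier potential).** *Let $\Delta=\Delta_H>0$. Then $\Psi_H(z_H)>0$, and $p=\sqrt{\Psi_H(z_H)}$ has the following properties.*

*(a) $p\ge\log4-\frac12$ and $2e^{-p}\le\Delta\le8e^{-p}$.*

*(b) If $U_K$ is jointly $(\Gamma,\varepsilon)$-representable by $\mathcal D$, then $\max_{\mathcal D}Q_H\ge 2Kpe^{-p}/(5\Gamma)$.*

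*Proof.* Write $z=z_H$, $y=\log(8/z)$ and $Y=\log(4/\Delta)$. Both $y$ and $Y$ are at least $\log4$.

(a) The matrix under the determinant has eigenvalues at most $1$, so $\Psi_H(z)\le y^2$. At the admissible point $2\Delta$, its eigenvalues are at least $\Delta/3$. As $\log(4/3)>1/4$,

$$\Psi_H(z)\ge\Psi_H(2\Delta)\ge Y^2-Y+\log\tfrac43\ge(Y-\tfrac12)^2.$$

Thus $Y-\frac12\le p\le y$. It follows that $\Delta=4e^{-Y}\ge2e^{-p}$ and $\Delta<z=8e^{-y}\le8e^{-p}$.

(b) Let $x_i$ be an orthonormal eigenbasis of $A_H$, with eigenvalues $a_i$. Put $r_i=(\varepsilon^2+z-a_i)^{-1}$ and $T=\sum_ir_i$. Whether $z$ is interior or equals $2$, we have $\Psi_H'(z)\ge0$, that is,

$$zT\ge2Ky.$$

Since $r_i(a_i-\varepsilon^2)=zr_i-1$,

$$\sum_ir_i(a_i-\varepsilon^2)_+\ge zT-K\ge zT\Big(1-\frac1{2y}\Big)>0.$$

Use Cauchy–Schwarz, the inequality $(1-1/(2\log4))^2>2/5$, and then $y\ge p$ and $z\ge2e^{-p}$:

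$$\sum_ir_i(a_i-\varepsilon^2)_+^2\ge\tfrac25z^2T\ge\tfrac45Kyz\ge\tfrac85Kpe^{-p}.$$

Finally, write $U_Kx_i=v_i+e_i$ as in Definition 1.1. By Lemma 2.2,

$$\Gamma\max_{\mathcal D}Q_H\ge\operatorname{tr}(R_HM_H^\top\Sigma M_H)\ge\sum_ir_i\langle M_Hx_i,v_i\rangle^2\ge\frac14\sum_ir_i(a_i-\varepsilon^2)_+^2.\qquad□$$

**Theorem 3.5 (Rate of the barrier rule).** *Let $U_K$ be jointly $(\Gamma,\varepsilon)$-representable by $\mathcal D$. For every $H^{(0)}$ and every $t\ge1$, the barrier rule satisfies*

$$s_t^2\le\varepsilon^2+\max\Big\{\frac{160\,\Gamma\,\nu_{\lceil t/2\rceil}(\mathcal D)}{\alpha t},\ \ 8e^{-\sqrt{t/(3K)}}\Big\}.$$

*Proof.* We may assume $s_t>\varepsilon$, so the rule has not stopped. For $j\le t$, write $\Delta_j,\Psi_j,z_j,R_j,p_j$ for the quantities at $H^{(j)}$. For $j<t$, let $h_j$ be the neuron appended to $H^{(j)}$, and let $\rho_j$ be its distance from $\operatorname{col}(H^{(j)})$. Its score is positive by Lemma 3.4(b), so $\rho_j>0$. The vector $b_j=M_j^\top h_j/\rho_j$ satisfies

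$$b_j^\top R_jb_j\ge\gamma_j:=\frac{2\alpha Kp_je^{-p_j}}{5\Gamma\rho_j^2}.$$

Since $\Delta_{j+1}\le\Delta_j$, the point $z_j$ is admissible for $\Psi_{j+1}$. Lemma 2.1 and the matrix determinant lemma give

$$p_{j+1}^2\ge\Psi_{j+1}(z_j)=p_j^2+\frac{\log(1+b_j^\top R_jb_j)}K\ge p_j^2+\frac{\log(1+\gamma_j)}K.\tag{4}$$

In particular, $p_j$ increases with $j$. Call step $j$ *long* if $\gamma_j\ge1$ and *short* otherwise. One of the two kinds occurs at least $k=\lceil t/2\rceil$ times.

Suppose there are $k$ long steps. Then (4) gives $p_t^2\ge k(\log2)/K\ge t/(3K)$. By Lemma 3.4(a), $\Delta_t\le8e^{-\sqrt{t/(3K)}}$.

Suppose instead that $J$ is a set of $k$ short steps. For $j\in J$, put $w=\gamma_j(\log2)/K$. Concavity of the logarithm and (4) give $p_{j+1}^2\ge p_j^2+w$. Also $w\le\log2<(\log4-\frac12)^2\le p_j^2$. Hence

$$p_{j+1}-p_j\ge\frac{w}{(1+\sqrt2)p_j}\ge\frac{\gamma_j}{4Kp_j},\qquad\text{and so}\qquad e^{p_{j+1}}-e^{p_j}\ge\frac{\alpha}{10\,\Gamma\rho_j^2}.$$

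Each $\rho_j$ is at most the distance from $h_j$ to $\operatorname{span}\{h_i:i\in J,\ i<j\}$. Thus $\prod_{j\in J}\rho_j^2$ is at most the Gram determinant of $(h_j)_{j\in J}$, which is at most $\nu_k(\mathcal D)^k$. By the arithmetic–geometric mean inequality,

$$e^{p_t}\ge\frac{\alpha}{10\,\Gamma}\sum_{j\in J}\rho_j^{-2}\ge\frac{\alpha k}{10\,\Gamma\,\nu_k(\mathcal D)}.$$

Now use $\Delta_t\le8e^{-p_t}$ and $k\ge t/2$. □

**Corollary 3.6 (Optimal coverage rate).** *Let $\varepsilon\le1/2$ and $\mathcal D=\mathcal A_\Phi$. If $U_K$ is jointly $(\Gamma,\varepsilon)$-representable, the barrier rule satisfies*

$$s_t^2\le\varepsilon^2+\frac{160\,\Gamma}{\alpha t}\qquad(t\ge1).$$

*In particular, one may take*

*(a) $\Gamma=K\kappa^2$ if $U_K$ is $(\kappa,\varepsilon)$-representable;*

*(b) $\Gamma=k/\lambda_{\min}(V^\top V)$ if $V$ consists of $k$ linearly independent unit neurons with $s_K(V)\le\varepsilon$.*

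*Proof.* We have $\nu_{\lceil t/2\rceil}\le1$. The inequality $e^{-\sqrt w}\le4e^{-2}/w$ and Lemma 2.3(c) bound the exponential term in Theorem 3.5 by $13K/t\le52\,\Gamma/t$. Part (a) is Lemma 2.3(b). Part (b) is Lemma 2.3(a) with $C=V^+U_K$. □

*Remark 3.7 (What the rule needs).* Corollary 3.6 also holds if each step $\alpha$-maximizes the weighted gain $Q_H(h)/\|(I-\Pi_H)h\|^2$. Indeed, we then have $b_j^\top R_jb_j\ge\alpha\max_{\mathcal A_\Phi}Q_{H^{(j)}}$, and the proof applies with $1$ in place of $\rho_j$ in $\gamma_j$. This is the maximization problem of [1] with $M_H$ replaced by $M_HR_H^{1/2}$.

Not knowing $\varepsilon$ costs no width. Run $t$ steps for each $\varepsilon^2\in\{j/(4t):0\le j\le t\}$ and keep the layer with the smallest gap. Since $\Gamma\ge1/4$, its squared gap is at most $\varepsilon^2+161\,\Gamma/(\alpha t)$ simultaneously for all admissible pairs $(\Gamma,\varepsilon)$ with $\varepsilon\le1/2$.

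*Remark 3.8 (Earlier work).* The proof of Theorem 3.5 applies to any compact dictionary and any target matrix with $K$ columns and operator norm at most one. For $K=1$, the $1/t$ rate is classical [6], and a bound of the form $\varepsilon^2+4\kappa^2/t$ is due to Barron, Cohen, Dahmen and DeVore [7]. Faster rates for one target were found by Siegel and Xu [8] and Li and Siegel [9], from whom we take the Gram determinant argument. By [9, Lemma 2.1] and Stirling's formula, $\nu_k\le Ck\,\mathsf e_k^2$, where $\mathsf e_k$ is the $k$-th dyadic entropy number of the symmetric convex hull of $\mathcal D$. The first term of our maximum is therefore $O(\Gamma\,\mathsf e_{\lceil t/2\rceil}^2/\alpha)$.

Corollary 3.6(b) is an operator-norm counterpart of the Frobenius guarantee in [3, Theorem 1]. Cai, Xu and Xu [10] obtain operator-norm bounds of another kind, which depend on the rank and spectrum of the entire finite dictionary.

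Resolvent barriers for selecting vectors go back to Batson, Spielman and Srivastava [11], and logarithmic potentials with a maximization oracle are used for semidefinite programs in [12]. If a decomposition of $\Sigma$ is given, a layer with gap $\varepsilon+O(\sqrt{\Gamma/t})$ can be extracted by spectral sparsification [11, 13], and we do not claim that existence statement as new. Theorem 3.5 works without access to $\Sigma$ and has no cross term between $\varepsilon$ and $\sqrt{\Gamma/t}$.

**Example 3.9 (Clusters).** In [1, Example 5.12], the normalized cluster indicators $V=[\chi_1,\dots,\chi_K]$ are orthonormal and satisfy $\|\chi_c\|_{\mathcal A}\le2\omega_c$, with $\varepsilon=s_K(V)$. Lemma 2.3(a), with $C=V^\top U_K$, gives $\Gamma=4\sum_c\omega_c^2$. A gap $s\in[2\varepsilon,1]$ is thus reached with $O(\sum_c\omega_c^2/(\alpha s^2))$ neurons. This saves a factor of order at least $K^2$ over the count $16K^3\max_c\omega_c^2/(\alpha s^2)$ obtained there.

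## 4. Layers with few inputs

Rescaling the inputs does not change the set of neurons, so assume that the rows $\xi_1,\dots,\xi_n\in\mathbb R^m$ of $H_{\ell-1}$ lie in the unit ball. We use the dictionary

$$\mathcal B_\Phi=\{n^{-1/2}\sigma(\Phi\theta):\|\theta\|_\infty\le1\}.$$

Constants $C_m$ depend only on $m$ and may change from line to line.

We need the packing lemma [14], [15, Lemma 5.14]. It says that if a set system induces $O(N^m)$ subsets on every $N$ points, then a subfamily whose pairwise symmetric differences have probability greater than $\eta\in(0,1]$ has $O(\eta^{-m})$ members. The statement for uniform measures on finite sets extends to all probability measures by sampling. We apply it to homogeneous halfspaces in $\mathbb R^{m+1}$. For $m=1$ this case is immediate, since the distances between cyclically consecutive halfplanes sum to at most $2$.

**Lemma 4.1 (Spectral decay on any sample).** *The $j$-th largest eigenvalue of any $\Sigma\in\mathcal C(\mathcal B_\Phi)$ is at most $C_mj^{-1-3/m}$. Moreover, $\nu_k(\mathcal B_\Phi)\le C_mk^{-3/m}$.*

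*Proof.* Let $\phi_i=(\xi_i,1)$. Let $\mu$ be the average of the empirical measure of the $\phi_i$ and the uniform measure on the unit sphere of $\mathbb R^{m+1}$. Define the distance between unit vectors $\theta,\theta'$ as the $\mu$-measure of the symmetric difference of their positive halfspaces. The packing lemma gives an $\eta$-net with at most $C_m\eta^{-m}$ elements.

Let $\theta'$ be a net point within distance $\eta$ of $\theta$. The spherical part of $\mu$ gives $\|\theta-\theta'\|\le2\pi\eta$. The empirical part shows that the two gates differ on at most $2\eta n$ samples. Put $S'=\operatorname{diag}(\mathbb 1[\langle\theta',\phi_i\rangle>0])$. The vector $\sigma(\Phi\theta)-S'\Phi\theta$ vanishes where the gates agree. Its other entries have magnitude

$$|\langle\theta,\phi_i\rangle|\le|\langle\theta-\theta',\phi_i\rangle|\le2\sqrt2\,\pi\eta.$$

By homogeneity, every $h\in\mathcal B_\Phi$ has squared distance at most $C_m\eta^3$ from the sum of the spaces $\operatorname{col}(S'\Phi)$. That sum has dimension at most $C_m\eta^{-m}$.

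For each $j$ we thus obtain a subspace $E$ of dimension at most $j/2$ with $\operatorname{dist}(h,E)^2\le C_mj^{-3/m}$ on $\mathcal B_\Phi$. (For $j$ below a constant depending on $m$, take $E=\{0\}$.) The eigenvalues of $\Sigma$ beyond the first $\lfloor j/2\rfloor$ sum to at most $\operatorname{tr}((I-\Pi_E)\Sigma)\le C_mj^{-3/m}$. At least $j/2$ of them are as large as the $j$-th, which proves the first claim.

A Gram matrix of $k$ elements of $\mathcal B_\Phi$ has the same nonzero eigenvalues as $k\Sigma$ for some $\Sigma\in\mathcal C(\mathcal B_\Phi)$. Its determinant is therefore at most $(C_mk)^k(k!)^{-1-3/m}$. Now use $k!\ge(k/e)^k$. □

**Theorem 4.2 (Coverage rate with $m$ inputs).** *Let $\varepsilon\le1/2$, and let $U_K$ be jointly $(\Gamma,\varepsilon)$-representable by $\mathcal B_\Phi$. Then the barrier rule on $\mathcal B_\Phi$ satisfies*

$$s_t^2\le\varepsilon^2+\frac{C_m\Gamma}{\alpha\,t^{1+3/m}}\qquad(t\ge1).$$

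*One may take $\Gamma=C_mB^2$ if every unit vector of $\operatorname{span}(U_K)$ is within $\varepsilon$ of $n^{-1/2}(F(\xi_i))_{i\le n}$ for some $F\in C_c^\infty(\mathbb R^m)$ with Sobolev norm $\|F\|_{W^{(m+3)/2,2}}\le B$.*

*Proof.* By (3), the $K$-th largest eigenvalue of $\Sigma$ is at least $1/4$. Lemma 4.1 then gives $K^{1+3/m}\le C_m\Gamma$, so

$$e^{-\sqrt{t/(3K)}}\le C_m(K/t)^{1+3/m}\le C_m\Gamma\,t^{-1-3/m}.$$

The rate follows from Theorem 3.5 and the bound on $\nu_k$.

For the last assertion, Fourier inversion in polar coordinates gives

$$F(\xi)=\int_{\|w\|=1}\varphi_w(\langle w,\xi\rangle)\,dw,\qquad\widehat{\varphi_w}(r)=c_m|r|^{m-1}\widehat F(rw),$$

where $dw$ is the uniform probability measure and each $\varphi_w$ is real and smooth. By Plancherel's theorem,

$$\int\|\varphi_w\|_{W^{2,2}(\mathbb R)}^2\,dw\le C_m\int(1+\|\omega\|^2)^2\|\omega\|^{m-1}|\widehat F(\omega)|^2\,d\omega\le C_mB^2.$$

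Fix a smooth $\zeta$ supported in $(-2,2)$ and equal to $1$ on $[-1,1]$. Taylor's formula gives, for $\|\xi\|\le1$,

$$F(\xi)=\int_{\|w\|=1}\int_{-2}^2(\zeta\varphi_w)''(b)\,\sigma(\langle w,\xi\rangle-b)\,db\,dw.$$

The parameters $(w,-b)/2$ lie in the unit cube, the measure does not depend on $F$, and the coefficient has squared $L^2$ norm at most $C_mB^2$. The observation after Definition 1.1 now applies. □

*Remark 4.3.* Under the Sobolev hypothesis, the bound contains neither $K$ nor $n$. The step can also be performed with $\alpha=1$. The function $Q_H(\sigma(\Phi\theta))$ is convex on each cell cut from the cube by the hyperplanes $\langle\theta,\phi_i\rangle=0$. Its maximum is therefore attained at one of at most $\binom{n+2m+2}{m+1}$ vertices, a number polynomial in $n$ for fixed $m$.

The approximation ingredients have known antecedents. Combining closeness of directions with closeness of gates follows Matoušek [16], and the corresponding widths for Lebesgue measure are in [17]. For the Sobolev representation and related approximation rates, see [18, 19, 20]. What Theorem 4.2 adds is greedy attainment for a whole subspace on an arbitrary sample.

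**Example 4.4 (Grid graphs).** Take the grid graph on $\{1,\dots,N\}^m$ with its combinatorial Laplacian, and features $\xi_j=(j-\frac12\mathbf 1)/(N\sqrt m)$. The eigenvectors are $\prod_i\cos(\pi k_i(j_i-\frac12)/N)$ for $k\in\{0,\dots,N-1\}^m$, with eigenvalues

$$4\sum_i\sin^2\frac{\pi k_i}{2N}\in\Big[\frac{4\|k\|^2}{N^2},\ \frac{\pi^2\|k\|^2}{N^2}\Big].$$

At least $K$ indices have all $k_i<\lceil K^{1/m}\rceil$, so $\operatorname{span}(U_K)$ involves only indices with $\|k\|\le C_mK^{1/m}$. These cosine products are orthogonal, with the same mean squares, on the grid and over a period. Every unit vector of $\operatorname{span}(U_K)$ is therefore $n^{-1/2}$ times the sampled values of a trigonometric polynomial of mean square one and degree at most $C_mK^{1/m}$.

Multiply this polynomial by a fixed smooth cutoff equal to $1$ on the unit ball, and call the product $F$. Cauchy–Schwarz and Parseval's identity give

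$$\|F\|_{W^{(m+3)/2,2}}^2\le C_m\|F\|_{L^2}\|F\|_{W^{m+3,2}}\le C_mK^{1+3/m}.$$

Theorem 4.2 with $\varepsilon=0$ yields, uniformly in $N$,

$$s_t^2\le\frac{C_m}{\alpha}\Big(\frac Kt\Big)^{1+3/m}.$$

Thus $O(K)$ neurons reach any fixed accuracy. By contrast, (1) is vacuous for $t\le K^2$, because $\kappa\ge1-\varepsilon$.

If $H^{(0)}=\mathbf 1$ and $t=K-2$, then $s_t=1$ by a dimension count. So the linear order in $K$ is optimal. Letting $K\to\infty$ also shows that the exponent $1+3/m$ in Theorem 4.2 cannot be increased.

## 5. Lower bounds

Both constructions below use the first layer of a network on a finite sample. The graph is supplied by the following lemma.

**Lemma 5.1 (Prescribing the low frequencies).** *Every proper subspace of $\mathbb R^n$ that contains $\mathbf 1$ and has dimension $K$ equals $\operatorname{span}(U_K)$ for the combinatorial Laplacian of a complete graph with weights in $[\frac12,\frac32]$.*

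*Proof.* Let $P$ project onto the part of the subspace orthogonal to $\mathbf 1$. Since $2P-I$ is orthogonal, $|P_{ij}|\le1/2$ for $i\ne j$. The weights $1+P_{ij}$ give the Laplacian $nI-\mathbf 1\mathbf 1^\top-P$. Its eigenvalues are $0$ on $\mathbf 1$, $n-1$ on the range of $P$, and $n$ on the orthogonal complement of the subspace. □

### 5.1. Can any layer do better?

**Theorem 5.2 (Lower bound for arbitrary neurons).** *Let $K\ge2$, $\kappa\ge2$, $0\le\varepsilon\le1/2$ and $t\ge K$. There are distinct samples and a connected graph for which $U_K$ is $(\kappa,\varepsilon)$-representable and, for any $t$ neurons, $Z=[\Phi,h_1,\dots,h_t]$ satisfies*

$$s_K(Z)^2\ge\frac{\delta(Z)}{K-1}\ge\varepsilon^2+\min\Big\{\frac13,\ \frac{K\kappa^2}{400\,t}\Big\}.$$

*Proof.* Put $k=K-1$ and $J=\lceil2t/k\rceil+2$, so that $J\le7t/K$. Let $a^2=\min\{3/4,\kappa^2/(25J)\}$. Then $a^2/2\ge\min\{3/8,K\kappa^2/(350t)\}$. We can therefore fix $\varepsilon'=(1-\eta)\varepsilon$, with $\eta>0$ so small that $\varepsilon'^2+a^2/2$ strictly exceeds the claimed bound. Let $c^2=1-a^2-\varepsilon'^2\ge0$.

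*The distribution.* Let $l$ be uniform on $\{1,\dots,J\}$. Let $y,w\in\mathbb R^k$ and $z=(z^{(1)},\dots,z^{(J)})\in\mathbb R^{kJ}$ be uniform on centered spheres, scaled to have identity covariance. Take all four variables independent. The network input is $(e_l,y,z)$, where $e_l\in\mathbb R^J$ is a coordinate vector. Define

$$\varphi_i=c\,y_i+a\,z_i^{(l)}+\varepsilon'w_i,\qquad i=1,\dots,k.$$

The functions $1,\varphi_1,\dots,\varphi_k$ are bounded and orthonormal.

*A population bound.* Fix $t$ neurons. Let each of $g_1,\dots,g_k$ be a linear combination of them plus an affine function of the input. Let $\bar g_i$ be $g_i$ clipped to a fixed bounded interval containing the ranges of all the $\varphi_i$. Let $P$ project onto the span of the $z$-weights of the $t$ neurons and the $k$ affine functions. Then $\operatorname{rank}P\le t+k\le Jk/2$, and each $\bar g_i$ is a function of $(l,y,Pz)$.

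Write $z_i^{(l)}=\langle e_{l,i},z\rangle$. The difference $\varphi_i-\bar g_i$ is the sum of $\varepsilon'w_i$, $a\langle(I-P)e_{l,i},z\rangle$ and a function of $(l,y,Pz)$. These three terms are orthogonal, by the symmetries $w\mapsto-w$ and $z\mapsto2Pz-z$. Hence

$$\frac1k\sum_i\mathbb E(\varphi_i-\bar g_i)^2\ge\varepsilon'^2+\frac{a^2}{Jk}\operatorname{tr}(I-P)\ge\varepsilon'^2+\frac{a^2}2.\tag{5}$$

*A finite sample.* Draw $n$ independent copies. The inputs are distinct almost surely. All clipped functions above are computed by one fixed ReLU architecture, so they form a bounded class of finite pseudo-dimension. For such a class and a bounded target, empirical squared errors converge to their expectations uniformly, in probability [21, Chapters 8 and 17–19]. Clipping does not increase the error. Thus (5) holds up to $o(1)$ for the empirical errors of the unclipped $g_i$, uniformly over all choices. Here and below, $o(1)$ tends to zero in probability as $n\to\infty$.

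Let the columns of $Y\in\mathbb R^{n\times K}$ be the sampled values of $1,\varphi_1,\dots,\varphi_k$, divided by $\sqrt n$. Then $Y^\top Y=I+o(1)$. Use Lemma 5.1 to arrange $\operatorname{span}(U_K)=\operatorname{col}(Y)$. Uniformly in $Z$,

$$\delta(Z)\ge\frac{\|(I-\Pi_Z)Y\|_F^2}{\|Y\|_2^2}\ge k\Big(\varepsilon'^2+\frac{a^2}2\Big)-o(1).$$

Since $\mathbf 1\in\operatorname{col}(Z)$, the matrix $M_Z$ has rank at most $k$, and $s_K(Z)^2\ge\delta(Z)/k$.

*Representability.* Split $Y=Y_0+Y_1+Y_2$, where $Y_0$ contains the constant column and the terms in $y$, $Y_1$ the terms in $z$, and $Y_2$ the terms in $w$. Their operator norms tend to $1$, $a$ and $\varepsilon'$. A unit vector $Yx$ has $\|x\|\le1+o(1)$.

The vector $Y_0x$ lies in $\operatorname{col}(\Phi)$, so its positive and negative parts are neurons. This gives $\|Y_0x\|_{\mathcal A}\le\sqrt2\,\|Y_0x\|$.

On each group of samples with a common value of $l$, the vector $Y_1x$ is linear in $z$. Its positive and negative parts on that group are neurons, because large negative weights on the other coordinates of $e_l$ switch off the other groups. These $2J$ pieces have disjoint supports, so $\|Y_1x\|_{\mathcal A}\le\sqrt{2J}\,\|Y_1x\|$. Altogether,

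$$\|(Y_0+Y_1)x\|_{\mathcal A}\le\sqrt2\,(1+a\sqrt J)+o(1)\le\sqrt2\,\Big(\frac\kappa2+\frac\kappa5\Big)+o(1)\le0.99\,\kappa+o(1).$$

Also $\|Y_2x\|\le\varepsilon'(1+o(1))$. For large $n$, all the required inequalities hold with positive probability. □

*Remark 5.3.* Corollary 3.6 and Theorem 5.2 determine the worst case over $(\kappa,\varepsilon)$-representable eigenspaces. In the parameter range of Theorem 5.2, the best squared gap available with $t$ added neurons is

$$\varepsilon^2+\Theta\big(\min\{1,K\kappa^2/t\}\big),$$

with absolute constants. By Lemma 2.3(b), the order $\Gamma/t$ is likewise optimal whenever $4K\le\Gamma\le t$. The case $\varepsilon=0$ also shows that the factor $K^2$ in the deficit bound of [1, Theorem 5.10] is of the correct order, although it is not for the gap.

### 5.2. Are the weights necessary?

**Proposition 5.4 (The plain rule loses a power of $t$).** *Let $K\ge3$, $0<\varepsilon\le1/2$ and $t=(K-2)N$ with an integer $N\ge K$. There are a planar sample, a connected graph and initial neurons $H^{(0)}$ with the following properties. The matrix $U_K$ is $(\sqrt{18K},\varepsilon)$-representable and jointly $(18K,\varepsilon)$-representable by $\mathcal A_\Phi$, and every run of the plain rule with $\alpha=1$ has*

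$$s_t^2\ge\varepsilon^2+\frac{\varepsilon K}{5\sqrt t}.$$

*Proof.* Take the samples $(i,i^2)$, $1\le i\le n$, grouped into consecutive blocks of four. Neurons are the positive parts of polynomials in $i$ of degree at most two. Every coordinate vector is a neuron, so $\|v\|_{\mathcal A}\le\|v\|_1$.

The quadratics that are positive on a given block and negative on all other samples form a nonempty open set. We can therefore choose neurons $H^{(0)}$ spanning exactly the vectors that are quadratic on each block. The orthogonal complement has an orthonormal basis $(\psi_b)$, where $\psi_b$ equals $(1,-3,3,-1)/\sqrt{20}$ on block $b$ and vanishes elsewhere. A quadratic takes both signs on at most two blocks. Hence each neuron is orthogonal to all but at most two of the $\psi_b$.

*The eigenspace.* Put $\beta=\varepsilon/\sqrt{2N}$ and $J=\lceil2\sqrt K/\beta\rceil$. Taking $n$ large enough, choose disjoint sets of blocks $B_2,\dots,B_K$ with $|B_2|=8N+J$ and $|B_k|=2N$ for $k\ge3$. For each $k\ge2$, reserve one more block and let $\chi_k$ equal $(1,-1,-1,1)/2$ there and zero elsewhere. Then $\chi_k\in\operatorname{col}(H^{(0)})$. Define $u_1=\mathbf 1/\sqrt n$ and

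$$u_2=c_2\chi_2+\frac\beta2\sum_{b\in B_2}\psi_b,\qquad u_k=c_k\chi_k+\beta\sum_{b\in B_k}\psi_b\quad(k\ge3),$$

where $c_k\in[0,1]$ normalizes the vector. This is possible because the second terms have squared norms $\varepsilon^2+J\beta^2/4$ and $\varepsilon^2$, and $J\beta^2/4\le\beta\sqrt K<1/2$. The $u_k$ are orthonormal, and Lemma 5.1 supplies the graph.

Let $v_1=u_1$ and $v_k=c_k\chi_k$ for $k\ge3$. Obtain $v_2$ by deleting $8N$ terms of the sum in $u_2$. With $V=[v_1,\dots,v_K]$, the columns of $U_K-V$ are orthogonal and have norm at most $\varepsilon$. Since $\|\psi_b\|_1\le2$ and $\|\chi_k\|_1=2$,

$$\sum_k\|v_k\|_{\mathcal A}^2\le4(K-1)+(3+2\sqrt K)^2\le18K.$$

Cauchy–Schwarz and Lemma 2.3(a) give the two representability claims.

*The greedy run.* We show by induction that each of the first $t$ steps adds a direction $\psi_b+\psi_{b'}$, where $b,b'$ are unused blocks in a common $B_k$ with $k\ge3$.

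After such steps, the columns of $M_H$ are the second terms above with the used blocks deleted. For a neuron $h$, the residual $(I-\Pi_H)h$ has nonzero coordinates along at most two unused $\psi_b$. Hence $G_H(h)\le2\beta^2$. Equality holds exactly when the residual is a nonzero multiple of a direction of the stated kind.

A suitable unused pair exists until $t$ steps have been made, so it remains to realize its direction. Let $i<i'$ be the first indices of the two blocks, and put $q(x)=(x-r)(i'+\frac12-x)$ with $r\in[i,i+\frac12]$. The inner products of $\sigma(q)$ with the two basis vectors are

$$\frac{(r-i)(i'-i+\frac12)}{\sqrt{20}}\qquad\text{and}\qquad\frac{i'-r}{2\sqrt{20}},$$

and those with all other $\psi_b$ vanish. The first is smaller at $r=i$ and larger at $r=i+\frac12$. They are therefore equal and positive for some $r$, which completes the induction.

The residual of $u_2$ is unchanged after $t$ steps. Consequently,

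$$s_t^2\ge\varepsilon^2+\frac{J\beta^2}4\ge\varepsilon^2+\varepsilon\sqrt{\frac{K(K-2)}{8t}}\ge\varepsilon^2+\frac{\varepsilon K}{5\sqrt t}.\qquad□$$

*Remark 5.5.* On this instance, Theorem 3.1 bounds the excess $s_t^2-\varepsilon^2$ by $12\varepsilon K/\sqrt t+36K^2/t$. It is thus sharp for the plain rule once $t\ge K^2/\varepsilon^2$. From the same initial features, the barrier rule has excess $O(K/t)$. The example uses a wide initial layer, as all the upper bounds here and in [1] permit.

## 6. Concluding remarks

*Remark 6.1 (Readout error and open questions).* Let $\mathcal L$ be the Laplacian, with $(K+1)$-st smallest eigenvalue $\lambda_{K+1}>0$. Combine Corollary 3.6 with [1, Corollary 3.1]. A single layer built by the barrier rule then satisfies, for every target $f$,

$$\|g-f\|\le\Big(\varepsilon^2+\frac{160\,\Gamma}{\alpha t}\Big)^{1/2}\|P_Kf\|+\Big(\frac{f^\top\mathcal Lf}{\lambda_{K+1}}\Big)^{1/2}.$$

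Two questions remain. When $m$ is large, the rule still assumes an approximate maximizer over gating patterns, and we do not know which samples admit an efficient one. Also, the graphs in Section 5 are chosen to produce prescribed eigenspaces. Estimating $\Gamma$ for nearest-neighbor graphs would show how far the linear neuron count of Example 4.4 extends.
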